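# Instrumentality Tests under Quantum Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

With finite domains, the classical instrumental model is a polytope, and a complete test for it can be computed. Some of its inequalities fail when the confounder is a quantum system. We show that no algorithm repairs the test, even for a binary treatment, if the instrument and the outcome may have any finite domains. There is an absolute constant $\delta>0$ such that every enumerable family of polynomial inequalities valid for finite-dimensional quantum confounders accepts data at distance at least $\delta$ from the quantum model.

We then consider general diagrams with parentless hidden variables. Suppose that confounded variables are joined by an arrow only when they have the same hidden parents. Then either the classical and quantum models are both the model of one Bayesian network, or the quantum model has no complete enumerable family of inequalities. Without this assumption we prove a weaker statement. If the adjacencies and d-separations of a diagram are not those of a Bayesian network, the quantum validity of Boolean combinations of polynomial inequalities is undecidable.

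## 1 Introduction

Let $X=g(Z,U)$ and $Y=h(X,U)$, where $U$ is unobserved and independent of the instrument $Z$. Pearl [16] found an inequality that discrete data from this model must satisfy. Bonet [1] showed that it is not sufficient, gave a stronger one, and observed that a complete test can be computed from the extreme points of the model.

The two inequalities differ in kind. Pearl's remains valid when $U$ is a quantum system [9], and Bonet's does not [2, 22]. A violation of Bonet's inequality therefore refutes the causal diagram only together with the assumption that the confounder is classical. To drop that assumption, one needs a quantum counterpart of the complete test.

Semidefinite programs give necessary conditions [15, 22]. For other diagrams, attention has centered on whether the classical and quantum models differ at all. This is known for particular diagrams [6, 13] and has been settled for those with at most six nodes [11]. In Bell experiments, the quantum set gives rise to undecidable problems [20, 10, 8]. Those constructions give both parties many measurements, which in an instrumental experiment would require many treatment levels.

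We prove that two treatment levels are enough (Theorem 6). In this case the classical test takes polynomial time. We then show that the binary-treatment model can be embedded in other diagrams, even ones that let the treatment influence the instrument. This yields a dichotomy for a class that contains all bow-free diagrams and all diagrams in which each variable has at most one hidden parent (Theorem 12). It also yields a weaker form of undecidability for every diagram whose adjacencies and d-separations are not those of a Bayesian network (Theorem 15). The latter covers every diagram with two nonadjacent variables that cannot be d-separated, the situation to which Evans [4] extended Pearl's inequality.

Section 2 defines the models and the tests. Section 3 treats binary treatments, and Section 4 removes the exogeneity of $Z$. Sections 5 and 6 deal with general diagrams.

## 2 Canonical Model

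A *diagram* $G$ is a directed acyclic graph (DAG) with observed nodes and parentless hidden nodes, called *sources*. We use the following terms for observed nodes.

- We write $u\leftrightarrow v$, and call $u,v$ *confounded*, if they share a source.
- We write $u\ast\!\!\to v$ if $u\to v$ or $u\leftrightarrow v$. Two nodes are *adjacent* if this holds in some direction.
- A *bow* is a pair with both $u\to v$ and $u\leftrightarrow v$.
- A *collider path* has the form $u\ast\!\!\to v_1\leftrightarrow\cdots\leftrightarrow v_r\leftarrow\!\!\ast\, w$. It is an *unshielded collider* if $r=1$ and $u,w$ are not adjacent.

Each observed node also has a private source, which graphical conditions ignore. The set of sources of $v$ is $H(v)$.

Fix finite domains. In a classical model, the sources are independent random variables and each observed variable is a function of its parents. The resulting distributions form the set $\mathsf C(G)$.

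In a quantum model, a source $h$ is a unit vector $\psi_h$ in a finite-dimensional tensor product. There is one factor for each child, and one factor that nobody measures. For each value of its observed parents, a node $v$ makes a projective measurement on its factors. With $\psi=\bigotimes_h\psi_h$,

$$P(x)=\Big\|\prod_v M_v(x_v\mid x_{\mathrm{pa}(v)})\,\psi\Big\|^2. \tag{1}$$

These distributions form the set $\mathsf Q(G)$. Mixed states and general measurements give the same set, by purification and Naimark's theorem. We write $\langle R\rangle=\langle\psi,R\psi\rangle$.

Classical sources can be given finite domains of computable size [19]. Hence $\mathsf C(G)\subseteq\mathsf Q(G)$, and a semialgebraic description of $\mathsf C(G)$ can be computed from the domains.

### 2.1 Tests

A *test* is a non-strict polynomial inequality in $P$ with integer coefficients. A *compound test* is a Boolean combination of tests. Either is *necessary* if it holds on $\mathsf Q(G)$. A family of tests is *enumerable* if an algorithm lists its members when given the domains. It is *complete* if every distribution outside the closure of $\mathsf Q(G)$ fails some member.

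Call $G$ *weakly hard* if, from a Turing machine $M$, one can compute domains and a semialgebraic set $K_M$ that meets $\mathsf Q(G)$ exactly when $M$ halts. Call $G$ *hard* if, in addition, $K_M$ is compact and misses the closure of $\mathsf Q(G)$ when $M$ does not halt.

Both properties pass from an induced subdiagram to $G$: give the other nodes one-point domains.

**Lemma 1** *(a) If $G$ is weakly hard, necessity of compound tests is undecidable, and no algorithm computes a semialgebraic description of $\mathsf Q(G)$ from the domains. In particular, $\mathsf Q(G)\ne\mathsf C(G)$ for some domains.*

*(b) If $G$ is hard, no enumerable family of necessary tests is complete.*

*Proof:* The complement of $K_M$ is a necessary compound test exactly when $M$ does not halt. Given a description of $\mathsf Q(G)$, Tarski's procedure would decide this. That proves (a).

Suppose a family as in (b) were complete. By compactness, $M$ does not halt exactly when finitely many of its tests together reject all of $K_M$. Tarski's procedure checks this for each finite subfamily. We could then enumerate the machines that do not halt, which is impossible. ■

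## 3 Binary Treatments

A *box* is a conditional distribution $p(x,y\mid z,c)$ with $x,c\in\{0,1\}$, where $z$ takes $l$ values and $y$ takes $m$ values. We require that the law of $x$ not depend on $c$, and that the law of $y$ not depend on $z$.

The box is *quantum* if it equals $\|(A^z_x\otimes B^c_y)\psi\|^2$ for projective measurements by two parties, Alice and Bob, on a finite-dimensional state $\psi$. By (1), the quantum instrumental model with a binary treatment consists of the *diagonals*

$$P(x,y\mid z)=p(x,y\mid z,x)$$

of quantum boxes, as observed in [22].

Classical compatibility is a linear program with $O(lm^2)$ unknowns. One seeks, for each $z$, a joint law of $X$ and the potential outcomes $(Y_0,Y_1)$ that reproduces the data, with the law of $(Y_0,Y_1)$ common to all $z$.

We reduce from two-player games. A referee draws a pair of questions $(q,q')$, receives a pair of answers $(a,b)$, and accepts or rejects.

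**Theorem 2 (Ji, Natarajan, Vidick, Wright and Yuen [10]; Natarajan and Zhang [14])** *There are $\gamma>0$ and a computable map from machines $M$ to finite games with these properties.*

*(i) If $M$ halts, there are projective measurements $P^q$ on one finite-dimensional space such that, for each pair $(q,q')$ that is asked, $P^q$ commutes with $P^{q'}$, and $P^q_aP^{q'}_b=0$ whenever $(a,b)$ is rejected.*

*(ii) Otherwise, no finite-dimensional entangled strategy wins with probability above $1-\gamma$.*

*(iii) The number of questions is bounded by an absolute constant.*

Properties (i) and (ii) are from [10], and (iii) is from [14]. Soundness passes from synchronous to general strategies by [23]. We use (iii) only to obtain the absolute constant in Theorem 6(b).

### 3.1 From Games to Tests

A *block* is a pair $f,g$ of $\pm1$-valued functions of $y$, together with four instrument values $z$ of its own, indexed by $\epsilon,\epsilon'\in\{\pm1\}$. Its *score* is

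$$s=\sum_{\epsilon,\epsilon'}\sum_y\big[\epsilon f(y)P(0,y\mid z)+\epsilon' g(y)P(1,y\mid z)\big].$$

This is an instrumental form of the expression of Clauser, Horne, Shimony and Holt [3]. For a quantum box, put

$$\hat f=\sum_y f(y)B^0_y,\qquad \hat g=\sum_y g(y)B^1_y,\qquad A_z=A^z_0-A^z_1,$$

and let $\rho$ be Bob's reduced state.

We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the trace and Hilbert–Schmidt norms. We need the Powers–Størmer inequality [17] for positive operators:

$$\|\sqrt a-\sqrt b\|_2^2\le\|a-b\|_1. \tag{2}$$

The next lemma is the familiar rigidity property of the expression in [3].

**Lemma 3** *For a quantum box, $\eta=2\sqrt2-s$ is nonnegative, and $\|(\hat f\hat g+\hat g\hat f)\sqrt\rho\|_2=O(\sqrt\eta)$. Moreover, $\|[\hat f,\sqrt\rho]\|_2^2$ and $\|[\hat g,\sqrt\rho]\|_2^2$ are $O(\sqrt\eta)$. The constants are absolute.*

*Proof:* The terms without $A_z$ cancel, so $s=\frac12\sum\langle A_z(\epsilon\hat f-\epsilon'\hat g)\rangle$. Expanding squares gives

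$$\sum_{\epsilon,\epsilon'}\big\|(\sqrt2A_z-\epsilon\hat f+\epsilon'\hat g)\psi\big\|^2=4\sqrt2\,\eta. \tag{3}$$

Thus each operator $h_\pm=(\hat f\pm\hat g)/\sqrt2$ acts on $\psi$ like some $A_z$, up to $O(\sqrt\eta)$. Since $A_z$ commutes with $h_\pm$ and $A_z^2=1$, we get $\|(h_+^2-1)\psi\|=O(\sqrt\eta)$. This is the first estimate.

Also $\|(\hat f-C)\psi\|=O(\sqrt\eta)$ for a self-adjoint operator $C$ of Alice. Tracing out Alice gives $\|\hat f\rho-\rho\hat f\|_1=O(\sqrt\eta)$. Apply (2) to $\rho$ and $\hat f\rho\hat f$. The same argument applies to $\hat g$. ■

Bob has only two measurements. We place all the measurements of the game along the diagonal of the first, and use the second to move between diagonal positions. The idea is related to the use of free products of two cyclic groups in [7]. Here the required relations must be forced by the observed probabilities.

Given a game, form the following *contexts* $i$, with outcome sets $O_i$.

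- Each question $q$ is a context, and $O_q$ is the set of answers.
- Each asked pair $e=(q,q')$ is a context, and $O_e$ is the set of accepted answer pairs.
- One-outcome contexts are added until the total is a power of two.

Identify the contexts with the elements of $\mathbb Z_2^r$, and let $y$ range over the pairs $(i,o)$ with $o\in O_i$. For a set $D$ of answers, let $O_e^1(D)$ and $O_e^2(D)$ consist of the elements of $O_e$ whose first, respectively second, entry lies in $D$.

Put $g_u(i,o)=(-1)^{u\cdot i}$. For each $u\ne0$, fix a sign function $\chi_u$ with $\chi_u(i+u)=-\chi_u(i)$. Given $i\ne j$, $S\subseteq O_i$ and $S'\subseteq O_j$, define the block $[i,S;j,S']$ as follows. With $u=i+j$, take $g=g_u$ and $f(i',o)=\chi_u(i')$, except that the sign of $f$ is reversed on $\{i\}\times S$ and on $\{j\}\times S'$.

We use these families of blocks:

- for each $i\ne j$, the two one-member families $[i,\emptyset;j,\emptyset]$ and $[i,O_i;j,O_j]$;
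- for each $e=(q,q')$, the two families $[e,O^1_e(D);q,D]$ and $[e,O^2_e(D);q',D]$, where $D$ ranges over all sets of answers.

Let $L$ be the average, over families, of the average score in a family. It is a linear function of the diagonal with rational coefficients.

**Lemma 4** *If the game has measurements as in Theorem 2(i), some quantum box has $L=2\sqrt2$.*

*Proof:* Put $P^e_{(a,b)}=P^q_aP^{q'}_b$, and use the identity for the added contexts. Tensor the space with $\mathbb C^{2^r}$ and take a maximally entangled state.

Bob's first measurement is $B^0_{(i,o)}=|i\rangle\langle i|\otimes P^i_o$. His second measures $\mathbb C^{2^r}$ in the Fourier basis, and reports the result $i$ with a fixed element of $O_i$. Then $\hat g_u$ is translation by $u$.

In each block used, $\sum_{o\in S}P^i_o=\sum_{o\in S'}P^j_o$. So $\hat f$ anticommutes with $\hat g_u$, and $(\epsilon\hat f-\epsilon'\hat g_u)/\sqrt2$ has square $1$. Let $A_z$ be its transpose. Every term of (3) vanishes. ■

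**Lemma 5** *For every $\nu$ and $\gamma>0$ there is $\delta_0>0$ with the following property. If a game has at most $\nu$ questions and some quantum box has $L\ge2\sqrt2-\delta_0$, then the game can be won with probability above $1-\gamma$.*

*Proof:* Take a sequence of such games and of quantum boxes with $L\to2\sqrt2$. It suffices to construct, along a subsequence, strategies whose winning probability tends to $1$. We may assume that the contexts and asked pairs are the same throughout. The average of $\eta$ in each family then tends to $0$. Let $D$ be a uniformly random set of answers.

*An algebra of limits.* This step follows the usual passage from synchronous strategies to traces (see [12]). Consider uniformly bounded sequences $b$ of operators on Bob's spaces, which may depend on $D$.

Those with $E_D\|[b,\sqrt\rho]\|_2^2\to0$ form a unital C\*-algebra $\mathcal N$. The elements of $\mathcal N$ with $E_D\|b\sqrt\rho\|_2^2\to0$ form a closed two-sided ideal. We write $\equiv$ for equality modulo this ideal. By Lemma 3, the operators $\hat f,\hat g$ of each family lie in $\mathcal N$, and $\hat f\hat g\equiv-\hat g\hat f$.

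*The relations.* Put $\sigma_u=\hat g_u$ and $E_i(S)=\sum_{o\in S}B^0_{(i,o)}$. The identity $\sigma_u\sigma_v=\sigma_{u+v}$ holds exactly.

The operators $\hat f$ of $[i,\emptyset;j,\emptyset]$ and $[i,S;j,S']$ differ by $\pm2\Delta$, where $\Delta=E_i(S)-E_j(S')$. Hence $\Delta\in\mathcal N$ and $\sigma_{i+j}\Delta\sigma_{i+j}\equiv-\Delta$. The projections $E_i(S)$ and $E_j(S')$ equal $(\Delta^2\pm\Delta)/2$. So they lie in $\mathcal N$, and in every family

$$\sigma_{i+j}E_i(S)\sigma_{i+j}\equiv E_j(S'). \tag{4}$$

Define $R_i(S)=\sum_u\sigma_uE_i(S)\sigma_u$. By (4), $R_i(O_i)\equiv\sum_uE_{i+u}(O_{i+u})=1$. In every family, (4) also gives $R_i(S)\equiv R_j(S')$. This element is a projection in the quotient, because its summands are projections lying under the orthogonal projections $E_{i+u}(O_{i+u})$.

*A strategy.* Apply the function $t\mapsto\min(1,t^{-1/2})$ to $R_i(O_i)$, obtaining $\theta_i\equiv1$. The positive operators $\tilde R_i(o)=\theta_iR_i(\{o\})\theta_i$ sum to at most $1$. They define a measurement with an additional failure outcome, whose probability tends to $0$. Summing them over a set $S$ from a family gives $\tilde R_i(S)\equiv R_i(S)$.

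Give these measurements to Bob and their transposes to Alice. Use the purification of $\rho$ for which $\langle a^{\mathsf T}\otimes b\rangle=\mathrm{tr}(\sqrt\rho\,a\sqrt\rho\,b)$.

Suppose one party measures $e=(q,q')$ and the other measures $q$. The probability that neither fails and their answers to $q$ differ is

$$4E_D\,\mathrm{tr}\big(\sqrt\rho\,\tilde R_e(O_e^1(D))\sqrt\rho\,\tilde R_q(D^c)\big).$$

This tends to $0$, since the two operators lie in $\mathcal N$ and their product is $\equiv0$. The same holds for $q'$, and for either entry when both parties measure $e$.

Dilate to projective measurements $\mathsf A^i$ and $\mathsf B^i$. Let a dot denote summation over an entry. The agreement just proved says that

$$\mathsf B^{q'}_b\psi\approx\mathsf A^e_{\cdot b}\psi\approx\mathsf B^e_{\cdot b}\psi,\qquad \mathsf A^q_a\psi\approx\mathsf B^e_{a\cdot}\psi,$$

where the squared errors, summed over answers, tend to $0$. In the same sense,

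$$\mathsf A^q_a\mathsf B^{q'}_b\psi\approx\mathsf A^q_a\mathsf B^e_{\cdot b}\psi\approx\mathsf B^e_{\cdot b}\mathsf B^e_{a\cdot}\psi.$$

The last vector is zero when $(a,b)$ is rejected. So the winning probability tends to $1$. ■

### 3.2 Incompleteness

Let $\mathcal K_M$ be the compact set of boxes with $L\ge2\sqrt2$, for the game of $M$. By Lemmas 4 and 5, it contains a quantum box if $M$ halts, and no limit of quantum boxes otherwise.

In part (b) below, tests are applied to the vector $P(x,y\mid z)$. The distance between two such vectors is the largest total variation distance over $z$.

**Theorem 6 (Incompleteness)** *Let the treatment be binary, and let the instrument and the outcome have arbitrary finite domains.*

*(a) The instrumental diagram is hard.*

*(b) There is an absolute constant $\delta>0$ such that every enumerable family of necessary tests accepts, for some $l$ and $m$, a vector at distance at least $\delta$ from the quantum model. Moreover, no algorithm computes the distance from a rational vector to the quantum model within error $\delta$.*

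*Proof:* For (a), take the diagonals of the boxes in $\mathcal K_M$, with $Z$ uniform.

For (b), Theorem 2(iii) makes $\delta_0$ independent of $M$. Put $\delta=\delta_0/40$. The function $L$ is $8$-Lipschitz. So if $M$ does not halt, every vector with $L\ge2\sqrt2$ is at distance at least $\delta$ from the model. A family that rejected all vectors at such distances would let us enumerate these machines, as in Lemma 1(b).

Finally, suppose that the distance could be computed within $\delta$. Search a finite rational $\delta$-net for a point with $L\ge2\sqrt2-8\delta$ and computed distance at most $2\delta$. Such a point exists if $M$ halts. If one exists, the supremum of $L$ on the model is at least $2\sqrt2-32\delta$, so $M$ halts. This would decide the halting problem. ■

The hierarchy of [15] gives a complete enumerable family of linear tests for the model defined by commuting operators on a possibly infinite-dimensional space. That model is therefore strictly larger than the closure of ours, for some $l$ and $m$. In particular, Tsirelson's problem has a negative answer even when one party has two measurements and the other has two outcomes.

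## 4 The Case of an Endogenous $Z$

To prove that a diagram $G$ is hard, we give a computable affine map $\Phi$, with rational coefficients, from boxes to distributions. It will have two properties:

- quantum boxes are mapped into $\mathsf Q(G)$;
- if $\Phi(p)$ is a limit of points of $\mathsf Q(G)$, then $p$ is a limit of quantum boxes.

Then $K_M=\Phi(\mathcal K_M)$ shows that $G$ is hard.

In proving the second property, we fix a sequence of quantum models whose distributions tend to $\Phi(p)$. We omit the sequence index and pass to subsequences freely. We write $\xi\approx\xi'$ for $\|\xi-\xi'\|\to0$.

From (2), positive operators satisfy

$$\|\sqrt a\sqrt b\|_1\ge\tfrac12(\mathrm{tr}\,a+\mathrm{tr}\,b-\|a-b\|_1). \tag{5}$$

**Lemma 7** *If $P,Q$ are projections on the factors of one node, some unitary $U$ on these factors has $|\langle PUQ\rangle|\ge\langle P\rangle+\langle Q\rangle-1$.*

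*Proof:* Let $\rho$ be the reduced state, $a=\sqrt\rho P\sqrt\rho$ and $b=\sqrt\rho Q\sqrt\rho$. The maximum over $U$ is $\|P\rho Q\|_1$, which equals $\|\sqrt a\sqrt b\|_1$ by polar decomposition. Since $a,b\le\rho$, we have $\|a-b\|_1\le2-\mathrm{tr}\,a-\mathrm{tr}\,b$. Apply (5). ■

In the next theorem, $z$ may be confounded with $x$ and also caused by it. We design data that force $z$ to behave as an instrument anyway.

**Theorem 8** *If the middle node of an unshielded collider is an ancestor of one of its ends, then $G$ is hard.*

*Proof:* Write the collider as $z\ast\!\!\to x\leftrightarrow y$, with a directed path from $x$ to $y$ that avoids $z$. Restrict $G$ to $z$ and this path. Call the nodes of the path other than $y$ the *relay*.

*The map.* Extend $p$ by two settings at which Alice surely outputs $0$ and $1$, respectively. There are now $k=l+2\ge3$ settings. Form a table with rows $0,\dots,k+1$, a column $\star$, and $k^2$ *ordinary* columns $(j,j')\in\{1,\dots,k\}^2$. Color it as follows.

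- Row $0$ has color $0$ at $\star$ and color $1$ elsewhere.
- Row $k+1$ has color $1$ at $\star$ and color $0$ elsewhere.
- Any other row $i$ is blank at $\star$. At $(j,j')$ it has color $0$ if $j=i$, and color $1$ if $j\equiv i+1\pmod k$. In the remaining columns it has color $0$ if $j'\le i$, and color $1$ otherwise.

Let $\varepsilon=1/(k^2+2)$. The row law $q$ gives mass $\varepsilon$ to each of rows $0$ and $k+1$, and is uniform on the rest. The column law $r$ gives mass $\varepsilon$ to $\star$, and is uniform on the rest. Let $S_c(i)$ be the set of columns of color $c$ in row $i$. The table has two properties.

(T1) For each color, some coupling of $q$ and $r$ is supported on that color. For color $0$, send row $0$ to $\star$, spread row $k+1$ evenly over the ordinary columns, and spread every other row $i$ evenly over the columns with $j=i$. For color $1$, exchange rows $0$ and $k+1$ and use $j\equiv i+1$.

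(T2) If $i>i'$, then $r(S_0(i))+r(S_1(i'))>1$. Indeed, the number of ordinary cells of color $0$ increases strictly from row to row, and $(k^2+1)(1-\varepsilon)/k^2>1$.

Under $\Phi(p)$, a row $Z\sim q$ and a column $W\sim r$ are drawn independently. In a colored cell, $X$ is the color and $B$ follows Bob's marginal at setting $X$. In a blank cell, $(X,B)$ follows the diagonal of $p$ at setting $Z$. Node $z$ outputs $Z$, all relay nodes output $X$, and $y$ outputs $(W,B)$.

If $p$ is quantum, so is $\Phi(p)$: the source of $x$ and $y$ carries $W$ and the state of the box.

*Operators.* For the converse, let $Z_c^i$ and $Y_c^{w,b}$ be the projections of $z$ and $y$ when their relay parents have value $c$. Put $W_c^w=\sum_bY_c^{w,b}$. Let $M_c^i$ be the product of the projections with which the relay nodes output $c$, when their relay parents have value $c$ and $z$ has value $i$. Put $X_c=\sum_iZ_c^iM_c^i$.

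The projection $X_c$ does not act on the factors of $y$. The probability that $z$ outputs $i$, all relay nodes output $c$, and $y$ outputs $(w,b)$ is $\|X_cZ^i_cY_c^{w,b}\psi\|^2$.

We have $X_0X_1=0$. If $z$ is not a parent of $x$, this holds because $x$ has a single measurement. If it is a parent, then $z$ has no observed parent, so $Z_0^i=Z_1^i$, and $M_0^iM_1^i=0$.

*The marginals are forced.* Let $q_c(i)=\lim\langle Z_c^i\rangle$ and $r_c(w)=\lim\langle W_c^w\rangle$. Nodes $z$ and $y$ share no source. So for a cell of color $c$,

$$q(i)r(w)=\lim\|X_cZ_c^iW_c^w\psi\|^2\le q_c(i)r_c(w).$$

Take logarithms and average over the coupling in (T1). The relative entropies of $q$ from $q_c$ and of $r$ from $r_c$ then have a nonpositive sum. Hence $q_c=q$ and $r_c=r$, and in every cell of color $c$,

$$X_cZ_c^iW_c^w\psi\approx Z_c^iW_c^w\psi.$$

Since $X_0X_1=0$, it follows that for all $i,i'$ and any unitaries $U$ on the factors of $y$,

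$$\langle Z_0^iZ_1^{i'}\rangle\,\big\langle W_0^{S_0(i)}\,U\,W_1^{S_1(i')}\big\rangle\to0. \tag{6}$$

A set in a superscript denotes a sum over that set.

*The row does not depend on the treatment.* By (T2), Lemma 7 and (6), $\langle Z_0^iZ_1^{i'}\rangle\to0$ for $i>i'$. Any two projections satisfy

$$\|(P-Q)\psi\|^2=\langle Q\rangle-\langle P\rangle+2\,\mathrm{Re}\langle P(1-Q)\rangle.$$

Apply this to $\sum_{i>j}Z_0^i$ and $\sum_{i>j}Z_1^i$, for each $j$. It gives $Z_0^i\psi\approx Z_1^i\psi$ for all $i$.

Now take $i=i'=0$ and $U=1$ in (6). The first factor tends to $\varepsilon$, so $\langle W_0^\star(1-W_1^\star)\rangle\to0$. Thus $W_0^\star\psi\approx W_1^\star\psi$.

*Recovering the box.* Write $\psi=\psi'\otimes\psi''$, where $\psi''$ comprises the sources of $y$. Alice and Bob share the normalization of $W_0^\star\psi''$, with Bob holding the factors of $y$. At setting $i$, Alice prepares the normalization of $Z_0^i\psi'$ and measures $(X_0,1-X_0)$. At setting $c$, Bob measures $Y_c$ and reports $b$.

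The limit of each diagonal entry of this box is at least

$$\lim\frac{\|X_cZ_c^iY_c^{\star,b}\psi\|^2}{q(i)\,\varepsilon}=p(c,b\mid i,c).$$

Both diagonals sum to $1$, so equality holds. The two added settings determine Bob's marginals. Since Alice's outcome is binary, subtraction determines the other entries. Hence these quantum boxes tend to $p$. ■

## 5 Other Hard Diagrams

The next constructions use Fritz's device of having several nodes report a setting [6], together with a null setting $\varnothing$.

Let $S$ be uniform on $\{\varnothing,1,\dots,l\}$. Independently, let $T$ take the values $\varnothing,0,1$ with probabilities $\frac35,\frac15,\frac15$. Draw $(A,B)$ from $p$ at settings $(S,T)$. A party with a null setting reports a fixed value instead, and the other party follows its marginal. Two confounded nodes $a$ and $b$ will output $(S,A)$ and $(T,B)$. When they have no observed parents, $S^i$ and $T^j$ denote their projections for the settings $i$ and $j$.

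Say that a vector *lives on* a set $J$ of sources if it is $\approx\xi\otimes\bigotimes_{h\notin J}\psi_h$ for some $\xi$. We use two rules.

(R1) A vector that lives on $J$ and on $J'$ lives on $J\cap J'$. This holds because the projections onto the first two subspaces commute, and their product projects onto the third.

(R2) If $\xi$ lives on $J$, and a uniformly bounded operator $R$ acts only on sources outside $J$, then $\|R\xi\|-\|\xi\|\,\|R\psi\|\to0$.

**Lemma 9** *Let $a$ and $b$ have no observed parents. Suppose that every $S^i\psi$ lives on $H(a)\setminus H(b)$ and every $T^j\psi$ lives on $H(b)\setminus H(a)$. Then $p$ is a limit of quantum boxes.*

*Proof:* Let $\xi_i$ and $\xi'_j$ be the corresponding vectors on these two sets of sources. Since $S^i$ does not act on the second set, $S^iT^j\psi$ is approximately $\xi_i\otimes\xi'_j$ tensored with the remaining sources. Let Alice and Bob share the remaining sources, prepare the normalizations of $\xi_i$ and $\xi'_j$ locally, and measure as $a$ and $b$ do. ■

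**Theorem 10** *Let $R$ be a set of at least three observed nodes with no arrows among them. If $R$ has no common source but each proper subset has one, then $G$ is hard.*

*Proof:* Restrict to $R$, choose $a,b\in R$, and let every other node output $(S,T)$. For quantum $p$, this is realized by placing $S$ in the source of $R\setminus\{b\}$ and $T$ in that of $R\setminus\{a\}$.

Conversely, all nodes of $R\setminus\{b\}$ agree on $S$ in the limit. By (R1), $S^i\psi$ lives on their common sources, none of which is a source of $b$. The same reasoning applies to $T$. Apply Lemma 9. ■

**Theorem 11** *Let $s\ast\!\!\to a\leftrightarrow b\leftarrow\!\!\ast\,t$ be a collider path on which no consecutive pair is a bow. If neither $s\ast\!\!\to b$ nor $t\ast\!\!\to a$, then $G$ is hard.*

*Proof:* Restrict to the four nodes. Besides the path, there may be arrows $b\to s$ and $a\to t$, and any edges between $s$ and $t$. Let $s$ output $S$ and $t$ output $T$. Quantum boxes are mapped into $\mathsf Q(G)$. For the converse there are three cases, up to symmetry.

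*Case 1: $s\to a$ and $t\to b$.* If $a\to t$, acyclicity excludes $b\to s$, and Theorem 8 applies to $s\to a\leftrightarrow b$. The case $b\to s$ is symmetric. Otherwise $s$ and $t$ are independent of the sources of $a$ and $b$. The conditional law of $(A,B)$ given their values is then a quantum box.

*Case 2: $s\leftrightarrow a$ and $t\leftrightarrow b$.* Let $\Sigma^i$ be the projections of $s$ when its observed parents have the values they take for $T=\varnothing$. Define $\Theta^j$ for $t$ in the same way, with $S=\varnothing$. Since $s$ reports $S$ and $t$ reports $T$,

$$S^iT^\varnothing\psi\approx\Sigma^iT^\varnothing\psi,\qquad S^\varnothing T^j\psi\approx S^\varnothing\Theta^j\psi. \tag{7}$$

We have $H(s)\cap H(b)=H(t)\cap H(a)=\emptyset$. Taking norms in (7), and using the independence of $S$ and $T$, gives $\langle\Sigma^\varnothing\rangle\to P(S=\varnothing)$ and $\langle\Theta^\varnothing\rangle\to P(T=\varnothing)$.

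By (7), $\Sigma^\varnothing T^\varnothing\psi$ lives on $H(a)\cup H(b)$. The two projections act on disjoint sources, and $\|T^\varnothing\psi\|$ is bounded away from zero. So $\Sigma^\varnothing\psi$ lives on $H(s)\cap H(a)$.

Again by (7), $(1-\Theta^\varnothing)T^\varnothing\Sigma^\varnothing\psi\approx0$. Rule (R2) gives $(1-\Theta^\varnothing)T^\varnothing\psi\approx0$. The vectors $T^\varnothing\psi$ and $\Theta^\varnothing\psi$ have the same limiting norm, so $T^\varnothing\psi\approx\Theta^\varnothing\psi$. Hence $T^\varnothing\psi$ lives on $H(b)\cap H(t)$.

Now (R2) and (7) give $S^i\psi\approx\Sigma^i\psi$, so $S^i\psi$ lives on $H(a)\cap H(s)$. The symmetric statement holds for $T^j$, and Lemma 9 applies.

*Case 3: $s\leftrightarrow a$ and $t\to b$.* Here $H(t)$ is disjoint from $H(a)\cup H(b)$. Consider the values $o$ of $(S,A)$ with positive limiting probability, and write $i(o)$ for the first entry. Let $N^o$ be the projection of $a$ for $o$. Let $\Theta_o^j$ be the projections of $t$ when $a$ and $s$ have values $o$ and $i(o)$.

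In the limit, $s$ agrees with $a$, and $T$ is independent of $(S,A)$. Therefore $\langle\Theta_o^j\rangle\to P(T=j)$. Given $T=j$, the outputs of $a$ and $b$ thus have the same limiting law as when these nodes measure $\psi$ with the input of $b$ set to $j$. As in Lemma 9, it suffices to show that $S^i\psi$ lives on $J=H(a)\cap H(s)$.

Define $\Sigma^i$ as in Case 2. Then $\Sigma^{i(o)}\Theta_o^\varnothing N^o\psi\approx\Theta_o^\varnothing N^o\psi$.Let $U$ be a unitary on the factors of $t$. Let $V$ be a unitary on those factors of the sources $H(a)$ that $s$ does not hold. Both commute with every $\Sigma^i$. So for $i(o)\ne i(o')$,

$$\langle N^oVN^{o'}\rangle\,\langle\Theta_o^\varnothing U\Theta_{o'}^\varnothing\rangle\to0.$$

By Lemma 7, we can choose $U$ so that the second factor has limiting modulus at least $1/5$. Summing over $o$ and $o'$ gives $\max_V|\langle S^iV(1-S^i)\rangle|\to0$.

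By Uhlmann's formula, this maximum is $\|\sqrt{\rho_0}\sqrt{\rho_1}\|_1$. Here $\rho_0$ and $\rho_1$ are the reductions of $S^i\psi$ and $(1-S^i)\psi$ to the factors that $s$ holds in $J$. By (5), $\|\rho_0-\rho_1\|_1\to1$. The positive spectral projection $\Pi$ of $\rho_0-\rho_1$ then satisfies

$$\|(S^i-\Pi)\psi\|^2=\tfrac12(1-\|\rho_0-\rho_1\|_1)\to0.$$

Thus $S^i\psi$ lives on $J$. ■

### 5.1 A Dichotomy

Put $\mathrm{In}(v)=\{v\}\cup\{u:u\ast\!\!\to v\}$, and consider two conditions.

(N1) Every set of pairwise confounded nodes has a common source.

(N2) If $u\leftrightarrow v$, one of $\mathrm{In}(u)$ and $\mathrm{In}(v)$ contains the other. If also $u\to v$, then $\mathrm{In}(u)\subseteq\mathrm{In}(v)$.

**Theorem 12 (Dichotomy)** *Suppose that the two nodes of every bow have the same sources. If (N1) and (N2) hold, there is a DAG $D$ on the observed nodes such that $\mathsf C(G)=\mathsf Q(G)=\mathsf C(D)$ for all finite domains. Otherwise $G$ is hard.*

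*Proof:* Suppose that (N1) fails, and take a minimal offending set $R$. If it contained an arrow $u\to v$, the common source of $R\setminus\{v\}$ would also be a source of $v$. So it contains none, and Theorem 10 applies.

Suppose that (N2) fails at a bow $u\to v$, and take $z\in\mathrm{In}(u)\setminus\mathrm{In}(v)$. Then $z$ is not confounded with $u$, so $z\to u$. By acyclicity, $z$ is not adjacent to $v$. Theorem 8 applies.

Suppose that (N2) fails at a pair $a\leftrightarrow b$ with no arrow. Take $s\in\mathrm{In}(a)\setminus\mathrm{In}(b)$ and $t\in\mathrm{In}(b)\setminus\mathrm{In}(a)$. A bow between $s$ and $a$ would give $s\leftrightarrow b$, and similarly for $t$. So Theorem 11 applies.

Now assume both conditions. The simulation below follows the idea of the reductions in [9]. Order the nodes by $|\mathrm{In}(v)|$, breaking ties topologically. Let $D$ contain the arrows of $G$, and an arrow $u\to v$ whenever $u\leftrightarrow v$ and $u<v$. In the latter case call $v$ an *upper neighbor* of $u$; then $\mathrm{In}(u)\subseteq\mathrm{In}(v)$. By (N2), the two rules agree on bows. We need two observations.

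First, any two upper neighbors $v,v'$ of $u$ are confounded. Each belongs to $\mathrm{In}(u)$, so both $v\ast\!\!\to v'$ and $v'\ast\!\!\to v$.

Second, every $D$-parent $w$ of $u$ is a $D$-parent of each upper neighbor $v$ of $u$. Since $w\in\mathrm{In}(v)$, the only alternative is that $w$ is an upper neighbor of $v$. Then $u\in\mathrm{In}(w)$, which gives $u\leftrightarrow w$ and the contradiction $w<u<v<w$.

By the second observation, a shortest cycle of $D$ would use only arrows of $G$. So $D$ is acyclic.

Given a Bayesian network on $D$, place the noise of each node in a source common to it and its upper neighbors. Such a source exists by (N1). By induction and the second observation, each node can compute the values of all its $D$-parents. Hence $\mathsf C(D)\subseteq\mathsf C(G)$.

Finally, let $v$ be a sink of $D$, and let $\Lambda$ be the set of nodes joined to $v$ by bidirected paths, including $v$. By the first observation, a shortest such path has no interior local minimum. Its last step ascends to $v$, so every step ascends. Therefore $\mathrm{In}(u)\subseteq\mathrm{In}(v)$ for all $u\in\Lambda$.

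Formula (1) splits into a factor for $\Lambda$, which involves only the variables in $\mathrm{In}(v)$, and a factor that does not involve $x_v$. So $v$ is independent of the other nodes given its $D$-parents. Sum out $v$ and repeat with the same order. This gives $\mathsf Q(G)\subseteq\mathsf C(D)$. ■

## 6 Arbitrary Diagrams

We now allow all bows. Long collider paths will be shortened by teleportation with postselection. Its success probability depends on the dimension, which is why we obtain only weak hardness here. The graphical analysis is related to Evans's proof [5] that independence structures with no DAG representation carry inequality constraints.

**Lemma 13** *If $G$ is not weakly hard, it has the following properties.*

*(P1) The middle of an unshielded collider is not an ancestor of either end.*

*(P2) There is no path $s\ast\!\!\to a\leftrightarrow b\leftarrow\!\!\ast\,t$ with $s,b$ nonadjacent and $t,a$ nonadjacent.*

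*(P3) Every collider path with nonadjacent ends $u,w$ has an interior node $v$ with $u\ast\!\!\to v\leftarrow\!\!\ast\,w$.*

*Proof:* Theorem 8 gives (P1).

For the rest, we use the following remark. Suppose that $s\to a$ is a bow, that $s$ has no observed parent, and that $s$ shares sources only with $a$. Deleting those sources leaves the quantum model unchanged, since $a$ can prepare their conditional state from the value of $s$. Call such a bow *removable*.

Restrict to a path violating (P2). By (P1), there is no arrow between $a$ and $b$, and neither $a\to s$ nor $b\to t$. If $s\to a$ is a bow, (P1) excludes $t\ast\!\!\to s$, so the bow is removable. The same holds for $t\to b$. Theorem 11 gives a contradiction.

If (P3) fails, take a shortest collider path $u,v_1,\dots,v_r,w$ among the nodes of an offending path, and restrict to it. Then $r\ge2$, and the diagram is a *chain* in this sense:

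- only consecutive nodes are confounded;
- the only possible child of $u$ is $v_1$;
- the only possible child of $w$ is $v_r$.

Let $v$ be the topologically first interior node, and give it a binary domain. We construct a shorter chain $G'$ such that $\mathsf Q(G')$ is exactly the set of conditional laws given $x_v=0$, taken over the members of $\mathsf Q(G)$ with $P(x_v=0)>0$. Weak hardness then passes from $G'$ to $G$.

If $v$ has no observed parent, replace it by a source joining its two neighbors. Conditioning on $x_v=0$ merges the sources of $v$ into such a source. Conversely, any state of the new source is obtained by teleportation, with $x_v=0$ reporting a successful projection onto the maximally entangled vector.

Otherwise, by symmetry, $v=v_1$ and its parent is $u$, which has no observed parent. Replace $v$ by an arrow $u\to v_2$. Given $x_v=0$, the state that $v_2$ receives from this side is determined by $x_u$, so $v_2$ can prepare it. Conversely, let $v$ and $v_2$ share a uniform guess of $x_u$, and let $x_v=0$ report that the guess is correct.

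It remains to treat a chain $u\ast\!\!\to a\leftrightarrow b\leftarrow\!\!\ast\,w$, with $a$ preceding $b$. If $b$ is a parent of $u$ or $w$, remove $a$ as above and apply Theorem 8. Otherwise $u$ and $b$ are nonadjacent, and Theorem 8 applies if $a$ is an ancestor of either. In the remaining case, the only possible bows are $u\to a$ and $w\to b$. Both are removable, and Theorem 11 applies. ■

**Lemma 14** *If (P1)–(P3) hold, some DAG on the observed nodes has the same adjacencies and the same observed d-separations as $G$.*

*Proof:* Form a graph $G^*$ with the adjacencies of $G$. Orient an edge $u\to v$ if $u$ is an ancestor of $v$, and make it bidirected if neither end is an ancestor of the other. In $G^*$, an edge never has an arrowhead at an ancestor of its other end. We call this *ancestrality*.

By (P1) and (P3), no collider path between nonadjacent nodes consists of ancestors of its ends. Hence $G^*$ is the maximal ancestral graph of $G$, and it has the same separations [18]. Its arrowheads are among those of $G$, and by (P1) it has the same unshielded colliders. It therefore satisfies (P2) and (P3). We now work in $G^*$.

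Write $u\Rightarrow v$ if $u\to v$, or if $u$ is an end of an unshielded collider with middle $v$. We claim that $\Rightarrow$ is acyclic.

A shortest cycle contains a step $x_1\Rightarrow c$ with $x_1\leftrightarrow c\leftarrow\!\!\ast\,z$, where $z$ and $x_1$ are nonadjacent. Call $x$ *clean* if $x\leftrightarrow c$, and no unshielded collider with middle $x$ has $c$ or a child of $c$ as an end.

*The node $x_1$ is clean.* Suppose that $w\ast\!\!\to x_1\leftarrow\!\!\ast\,y$ is unshielded. The case $w=c$ violates (P2). If $c\to w$, ancestrality gives $w\leftrightarrow x_1$. Applying (P3) to the path $z,c,x_1,w$ shows that $z$ and $w$ are adjacent, and ancestrality gives $z\ast\!\!\to w$. Now $z,w,x_1,y$ violates (P2).

*If $x$ is clean and $u\Rightarrow x$, then $u\Rightarrow c$ or $u$ is clean.* Since $x$ is clean, $u$ differs from $c$ and is adjacent to it. Suppose that $u\ast\!\!\to x\leftarrow\!\!\ast\,y$ is unshielded. Then $y$ is also adjacent to $c$, and neither $u$ nor $y$ is a child of $c$. Hence $u\Rightarrow c$.

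Otherwise $u\to x$. By ancestrality, $u\to c$ or $u\leftrightarrow c$, and we may assume the latter. If $u$ is not clean, there is an unshielded collider $w\leftrightarrow u\leftarrow\!\!\ast\,y$ with $w=c$ or $c\to w$.

In both cases $w\leftrightarrow x$. When $c\to w$, this follows from (P3) on the path $w,u,c,x$, together with ancestrality. Now (P3) on $y,u,w,x$, together with ancestrality, gives $y\ast\!\!\to x$. So $w\leftrightarrow x\leftarrow\!\!\ast\,y$ is unshielded, although $x$ is clean. This contradiction proves the step.

Walk backward around the cycle from $x_1$. Since the cycle is shortest, every node reached is clean. But $c$ is not clean. This proves the claim.

Orient all edges along a linear extension of $\Rightarrow$. The resulting DAG $D$ has the adjacencies and unshielded colliders of $G^*$. By [21], two such maximal ancestral graphs have the same separations if they agree on the collider status of $v$ on every path that discriminates $v$ in both. Such a path $u,\dots,v',v,w$ has nonadjacent ends, and each node strictly between $u$ and $v$ is a collider and a parent of $w$.

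In $D$ we have $v\to v'\to w$, so $v$ is not a collider. If it were a collider in $G^*$, then (P3) would give $u\ast\!\!\to v\leftarrow\!\!\ast\,w$. This would force $w\to v$ in $D$ and create a cycle. ■

Lemmas 1, 13 and 14 together give the following result.

**Theorem 15** *Suppose that no DAG on the observed nodes has both the adjacencies and the observed d-separations of $G$. Then $G$ is weakly hard. In particular, necessity of compound tests for $\mathsf Q(G)$ is undecidable, and $\mathsf Q(G)\ne\mathsf C(G)$ for some finite domains.*

## 7 Summary

For a binary treatment, classical instrumentality is decided by a linear program of polynomial size. With a quantum confounder, every enumerable family of necessary tests misses violations of a fixed size, once the instrument and outcome domains are large enough.

Among diagrams whose bows join nodes with the same sources, a complete enumerable family exists only when the classical and quantum models are those of a Bayesian network. For arbitrary diagrams, computing an exact semialgebraic quantum test is impossible unless the diagram has the adjacencies and d-separations of a Bayesian network.

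We have not estimated $\delta$, and we have proved a constant gap only for the instrumental diagram. We do not know whether weak hardness can be replaced by hardness in Theorem 15. Diagrams that have the adjacencies and d-separations of a Bayesian network, but contain a bow between nodes with different sources, are not classified by our results.
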